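# Short proofs of two data-driven stability criteria for discrete-time systems under aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wildhagen, Berberich, Hertneck and Allgöwer gave two linear matrix inequality (LMI) criteria that certify, from one noisy trajectory, that a linear state feedback stabilizes an unknown discrete-time linear system for all sampling intervals up to a bound $\overline h$. We give elementary, self-contained proofs of both, with the LMIs unchanged. The robust input/output criterion assumes $\overline h\ge2$ and a multiplier description of the noise. We evaluate its LMI along the transposed hold dynamics and sum over one sampling interval. This needs no delay operator, dualization lemma or stability theorem for integral quadratic constraints, and it exhibits a quadratic Lyapunov function at the sampling instants. The switched systems criterion assumes a pointwise noise bound and feasibility of an initial singular value test. It follows from a short induction and one congruence, once a misprinted summation index in the underlying algorithm is corrected.

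## I. Introduction

A feedback loop closed over a shared network is usually updated at irregular times, and one wants to know how long the gaps between updates may be [2]. When a model is available, two established methods are the input/output approach, which treats the sampling error as a bounded uncertainty [3], and the switched systems approach, which regards each gap length as a mode [4].

Wildhagen, Berberich, Hertneck and Allgöwer [1] combined both methods with the data-based system descriptions of [5], [6]. Their two main results are the robust input/output criterion [1, Theorem 11] and the switched systems criterion [1, Theorem 21]. The proof of the first passes through a delay operator, a gain bound obtained by lifting, the full-block S-procedure, the dualization lemma, and a stability theorem for integral quadratic constraints (IQCs) from [7]. The proof of the second uses Schur complements, the S-procedure and a theorem of [8].

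The contribution of this article is a direct proof of each criterion, with the same LMI and no additional hypothesis. The main observation is that the input/output LMI, as it stands, is a dissipation inequality for the *transpose* of the hold dynamics. Along that system it telescopes, and Cauchy–Schwarz bounds the remainder. The switched LMI is handled by one congruence. In both cases the outcome is that the transition matrices between sampling instants are contractions in suitable norms. The proofs invoke no result of [1] and nothing beyond basic linear algebra.

We know of no proof of these two theorems other than those in [1]. The closest later work is [9], which computes the exact gain of the delay operator and proves a related criterion, again with the S-procedure, dualization and [7]. Different data-driven LMIs are derived from looped functionals in [10].

Several of our ingredients have precedents. Summing a dissipation inequality over one sampling interval is the principle behind [10]–[12]. Adjoint systems were used for delay systems in [13], and treating the held state as an extra state is standard in the impulsive approach [14]. The elimination of a slack matrix by congruence goes back to [15]. What we add is the test sequence (9), which makes the LMI of [1] telescope directly.

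Section II fixes the setting. Sections III and IV prove the two criteria, Section V compares the proofs with the original ones, and Section VI concludes.

We write $\mathbb N_{[a,b]}$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean and the spectral norm. For $\mathcal S\succ0$, let $\|v\|_{\mathcal S}^2:=v^\top\mathcal Sv$. A tuple $(v_1,\dots,v_r)$ is a stacked column vector, and $\star$ marks a block determined by symmetry.

## II. Setup and Problem Statement

### A. System under aperiodic sampling

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$. The sampling instants are $t_0=0$ and $t_{k+1}=t_k+h_k$, with arbitrary $h_k\in\mathbb N_{[1,\overline h]}$. The closed loop is

$$
x(t+1)=Ax(t)+BKx(t_k),\qquad t_k\le t<t_{k+1}. \tag{1}
$$

By induction, $x(t_k+j)=\Phi_jx(t_k)$ for $0\le j\le h_k$, where

$$
\Phi_j:=A^j+\sum_{i=0}^{j-1}A^iBK. \tag{2}
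$$

*Exponential stability* will always mean global exponential stability with constants independent of the sequence $(h_k)$. We use the following standard test (cf. [4], [8]).

**Lemma 1.** *Suppose matrices $\Psi_h$ and $\mathcal S_h\succ0$ satisfy*

$$
\Psi_h\mathcal S_h\Psi_h^\top\prec\mathcal S_j,\qquad h,j\in\mathbb N_{[1,\overline h]}. \tag{3}
$$

*Then the system $\xi_{k+1}=\Psi_{h_k}\xi_k$ is exponentially stable. If $\Psi_h=\Phi_h$ for all $h$, so is (1).*

*Proof.* The finitely many matrices $T_{hj}:=\mathcal S_j^{-1/2}\Psi_h\mathcal S_h^{1/2}$ satisfy $T_{hj}T_{hj}^\top\prec I$, so their norms are at most some $\rho\in(0,1)$. The vectors $z_k:=\mathcal S_{h_k}^{-1/2}\xi_k$ obey $z_{k+1}=T_{h_kh_{k+1}}z_k$, whence $\|z_k\|\le\rho^k\|z_0\|$. For (1), it remains to note that $t_k\le t<t_{k+1}$ implies $k>t/\overline h-1$ and $\|x(t)\|\le\max_{j<\overline h}\|\Phi_j\|\,\|x(t_k)\|$. ∎

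### B. Available data

The true matrices $A_{\rm tr},B_{\rm tr}$ are unknown. An experiment provides $x(0),\dots,x(N)$ and $u(0),\dots,u(N-1)$ with

$$
x(t+1)=A_{\rm tr}x(t)+B_{\rm tr}u(t)+B_d\hat d(t),
$$

where $B_d$ is known. Let $X^+$, $Z$ and $\hat D$ have the columns $x(t+1)$, $(x(t),u(t))$ and $\hat d(t)$, respectively, for $t=0,\dots,N-1$.

**Assumption 2.** For a known set $\boldsymbol P_d$ of symmetric matrices, $\hat D$ belongs to

$$
\mathcal D:=\{D\mid [D\ \ I]\,P_d\,[D\ \ I]^\top\succeq0\ \text{ for all }P_d\in\boldsymbol P_d\}.
$$

In [1], $\boldsymbol P_d$ is subject to further conditions and $B_d$ has full column rank. We will not need either requirement. Define

$$
\Sigma_{AB}:=\{\Theta=[A\ \ B]\mid X^+=\Theta Z+B_dD\text{ for some }D\in\mathcal D\},
$$

$$
W:=\begin{bmatrix}-Z&0\\X^+&B_d\end{bmatrix},\qquad \boldsymbol P_{AB}:=\{WP_dW^\top\mid P_d\in\boldsymbol P_d\}.
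$$

The true pair lies in $\Sigma_{AB}$. If $X^+=\Theta Z+B_dD$, then $[\Theta\ \ I]W=B_d[D\ \ I]$. Consequently,

$$
[\Theta\ \ I]\,P\,[\Theta\ \ I]^\top\succeq0\qquad\text{for all }\Theta\in\Sigma_{AB},\ P\in\boldsymbol P_{AB}. \tag{4}
$$

This is the easy inclusion in the parametrization of [5], [6].

### C. Problem statement

Given $K$ and $\overline h$, the task is to show that each LMI criterion of [1] guarantees stability for every system in the corresponding data-consistent set. We do so by deriving (3) from the LMI.

## III. Robust Input/Output Approach

### A. Main idea

Between two sampling instants, the pair $(x(t),x(t_k))$ evolves under the matrix $\left[\begin{smallmatrix}A&BK\\0&I\end{smallmatrix}\right]$. The transposed system is

$$
p^+=A^\top p,\qquad b^+=b+(BK)^\top p.
$$

Started at $(v,0)$, it satisfies $p+b=\Phi_j^\top v$ after $j$ steps. The LMI below bounds the change of $\|p+b\|_{\mathcal S}^2$ in one step by terms that involve only $b$ and its increment. Because $b$ starts at zero, these terms have a nonpositive sum.

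### B. Data-driven stability criterion

Let

$$
\kappa:=\frac{\overline h(\overline h-1)}2,\qquad
L:=\begin{bmatrix}
0&I&[\,I\ \ K^\top]\\
I&0&0\\
0&0&[\,0\ \ K^\top]\\
0&I&0\\
0&0&I_{n+m}\\
I&-I&0
\end{bmatrix}. \tag{5}
$$

Condition (6) below is [1, (16)], with $\mathcal R$ in place of $\mathcal X_{\rm inv}$. The block $P$ acts on the last two block rows of $L$.

**Theorem 3** ([1, Theorem 11]). *Let Assumption 2 hold and let $\overline h\ge2$. Suppose that $n\times n$ matrices $\mathcal S\succ0$, $\mathcal R\succ0$ and some $P\in\boldsymbol P_{AB}$ satisfy*

$$
L^\top\operatorname{diag}\big(\mathcal S,\,-\mathcal S,\,\mathcal R,\,-\kappa^{-1}\mathcal R,\,P\big)\,L\prec0. \tag{6}
$$

*Then, for every $[A\ \ B]\in\Sigma_{AB}$,*

$$
\Phi_h\mathcal S\Phi_h^\top\prec\mathcal S,\qquad h\in\mathbb N_{[1,\overline h]}, \tag{7}
$$

*and (1) is exponentially stable.*

*Proof.* Fix $\Theta=[A\ \ B]\in\Sigma_{AB}$. For $p,b\in\mathbb R^n$, the matrix $L$ maps $(p+b,\ b,\ \Theta^\top p)$ to

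$$
\big(b+(A+BK)^\top p,\ \ p+b,\ \ (BK)^\top p,\ \ b,\ \ \Theta^\top p,\ \ p\big).
$$

The last two blocks contribute a nonnegative term to the quadratic form (6), by (4). Hence

$$
\|b+(A+BK)^\top p\|_{\mathcal S}^2-\|p+b\|_{\mathcal S}^2\ \le\ \kappa^{-1}\|b\|_{\mathcal R}^2-\|(BK)^\top p\|_{\mathcal R}^2, \tag{8}
$$

with strict inequality unless $p=b=0$.

Fix $v\ne0$ and $h\in\mathbb N_{[1,\overline h]}$, and put

$$
p_j:=(A^\top)^jv,\qquad b_j:=\sum_{i=0}^{j-1}(BK)^\top p_i. \tag{9}
$$

By (2), $p_j+b_j=\Phi_j^\top v$. Also $b_j+(A+BK)^\top p_j=p_{j+1}+b_{j+1}$. Thus, when we add (8) at $(p_j,b_j)$ for $j=0,\dots,h-1$, the left side telescopes:

$$
\|\Phi_h^\top v\|_{\mathcal S}^2-\|v\|_{\mathcal S}^2\ <\ \kappa^{-1}\sum_{j=0}^{h-1}\|b_j\|_{\mathcal R}^2-E,
\qquad E:=\sum_{i=0}^{h-1}\|(BK)^\top p_i\|_{\mathcal R}^2 .
$$

The inequality is strict because $p_0\ne0$. Cauchy–Schwarz applied to (9) gives $\|b_j\|_{\mathcal R}^2\le jE$, so

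$$
\sum_{j=0}^{h-1}\|b_j\|_{\mathcal R}^2\le\frac{h(h-1)}2E\le\kappa E. \tag{10}
$$

This proves (7). Lemma 1 with $\mathcal S_h=\mathcal S$ gives stability. ∎

**Remark 4.** The value of $\kappa$ enters only in (10). For real numbers $\beta_0=0,\beta_1,\dots,\beta_{h-1}$, the Fan–Taussky–Todd inequality [16] states that

$$
\sum_{j=0}^{h-2}(\beta_{j+1}-\beta_j)^2\ge4\sin^2\!\Big(\frac{\pi}{4h-2}\Big)\sum_{j=0}^{h-1}\beta_j^2 .
$$

Applied to each coordinate of $\mathcal R^{1/2}b_j$, it shows that Theorem 3 also holds with $\kappa=\big(4\sin^2\frac{\pi}{4\overline h-2}\big)^{-1}$. This improvement is known. It appears in eigenvalue form in [9, Lemma 2 and Remark 4]; see also [12].

### C. Other operators in the feedback path

In [1], the criterion is phrased for the interconnection

$$
\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}=M\begin{bmatrix}x(t)\\e(t)\end{bmatrix},\qquad
M:=\begin{bmatrix}A+BK&BK\\I-A-BK&-BK\end{bmatrix}, \tag{11}
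$$

closed by the delay operator $e(t)=\sum_{i=t_k}^{t-1}y(i)$. Since $y(t)=x(t)-x(t+1)$, this gives $e(t)=x(t_k)-x(t)$. The interconnection is therefore exactly (1), and Theorem 3 settles it.

The statement in [1] can also be read as covering any operator $y\mapsto e$ that satisfies the IQC used there, namely

$$
\sum_{t=0}^T\|e(t)\|_{\mathcal R^{-1}}^2\le\kappa\sum_{t=0}^T\|y(t)\|_{\mathcal R^{-1}}^2\qquad\text{for all }T\ge0. \tag{12}
$$

This reading also follows from (8), by the usual scaled small-gain argument.

**Proposition 5.** *Under the hypotheses of Theorem 3, for every $[A\ \ B]\in\Sigma_{AB}$ there is $\rho<1$ such that all sequences obeying (11) and (12) satisfy*

$$
(1-\rho^2)\sum_{t=0}^\infty\|x(t)\|_{\mathcal S^{-1}}^2\le\|x(0)\|_{\mathcal S^{-1}}^2 .
$$

*In particular, the origin is asymptotically stable.*

*Proof.* Let $\Lambda_1:=\operatorname{diag}(\mathcal S,\mathcal R)$ and $\Lambda_2:=\operatorname{diag}(\mathcal S,\kappa^{-1}\mathcal R)$. Since

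$$
M^\top(p+b,\ b)=\big(b+(A+BK)^\top p,\ (BK)^\top p\big),
$$

inequality (8) says that $M\Lambda_1M^\top\prec\Lambda_2$. Hence $\rho:=\|\Lambda_2^{-1/2}M\Lambda_1^{1/2}\|<1$, and (11) yields

$$
\|x(t+1)\|_{\mathcal S^{-1}}^2+\kappa\|y(t)\|_{\mathcal R^{-1}}^2\le\rho^2\|x(t)\|_{\mathcal S^{-1}}^2+\|e(t)\|_{\mathcal R^{-1}}^2 .
$$

Summing over $t=0,\dots,T$ and using (12) gives $(1-\rho^2)\sum_{t=0}^T\|x(t)\|_{\mathcal S^{-1}}^2\le\|x(0)\|_{\mathcal S^{-1}}^2$. Let $T\to\infty$. ∎

## IV. Switched Systems Approach

### A. Main idea

Let $\mathcal K_h:=[\,I\ \ K^\top\ \cdots\ K^\top]^\top$, with $h$ copies of $K$, and let

$$
\Theta_h^{\rm tr}:=[\,A_{\rm tr}^h\ \ \ A_{\rm tr}^{h-1}B_{\rm tr}\ \ \cdots\ \ B_{\rm tr}\,].
$$

Then $\Theta_h^{\rm tr}\mathcal K_h$ is the matrix $\Phi_h$ of the true system. The second criterion uses the data to confine each $\Theta_h^{\rm tr}$ to a set on which an analogue of (4) holds. Given that, one congruence turns the LMI into (3).

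### B. Data-driven description of the lifted systems

As in [1], we take $\overline h\le N$ in this section and specialize the noise model.

**Assumption 6.** The set $\mathcal D$ consists of all matrices whose columns $d(0),\dots,d(N-1)$ have norm at most a known $\overline d$, and $\hat D\in\mathcal D$.

For $t=0,\dots,N-h$, let $X_h^+$ have the columns $x(t+h)$, and let $Z_h$ have the columns $(x(t),u(t),\dots,u(t+h-1))$. Put $B_{d,1}:=B_d$ and $\mathcal D_1:=\mathcal D$. For $h\ge2$, put $B_{d,h}:=I$ and let $\mathcal D_h$ consist of the matrices with columns

$$
\sum_{i=0}^{h-1}A_{\rm tr}^{h-1-i}B_d\,d(t+i),\qquad t=0,\dots,N-h, \tag{13}
$$

as $[d(0)\ \cdots\ d(N-1)]$ ranges over $\mathcal D$. Define

$$
\Sigma_h:=\{\Theta\mid X_h^+=\Theta Z_h+B_{d,h}D\text{ for some }D\in\mathcal D_h\},\qquad
W_h:=\begin{bmatrix}-Z_h&0\\X_h^+&B_{d,h}\end{bmatrix}.
$$

Iterating the data equation $h$ times shows that $\Theta_h^{\rm tr}\in\Sigma_h$.

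**Algorithm 1** ([1, Algorithm 1]). For $h=1,\dots,\overline h$, perform the following steps.

1. Set $\overline d_1:=\overline d$ if $h=1$, and $\overline d_h:=\big(1+\sum_{i=1}^{h-1}\overline\sigma_i\big)\|B_d\|\,\overline d$ otherwise.
2. Let $\boldsymbol P_h$ be the set of matrices $W_hP_dW_h^\top$ with
$$
P_d=\operatorname{diag}\Big(-\lambda_0,\dots,-\lambda_{N-h},\ \overline d_h^{\,2}\textstyle\sum_t\lambda_t\,I\Big).
$$
The weights range over all $\lambda_t\ge0$ (diagonal multipliers) or over $\lambda_0=\dots=\lambda_{N-h}>0$ (quadratic multipliers).
3. Minimize $s\ge0$ over $P\in\boldsymbol P_h$, subject to
$$
\operatorname{diag}(-I_n,\ 0,\ sI_n)\succeq P. \tag{14}
$$
4. If $h=1$, set $\overline\sigma_1:=\sqrt s$. Otherwise, set $\overline\sigma_h:=\min\{\sqrt s,\ \overline\sigma_1\overline\sigma_{h-1}\}$ if step 3 returns a solution, and $\overline\sigma_h:=\overline\sigma_1\overline\sigma_{h-1}$ if it does not.

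**Remark 7.** In the listing in [1], the summand in step 1 carries the loop index instead of the summation index $i$. The estimate from which that line is derived shows this to be a misprint, and we use the intended formula. Optimality in step 3 is not needed below, so any feasible $s$ may be used.

The next statement is given in [1] with an informal justification. We write out the induction.

**Lemma 8.** *Let Assumption 6 hold and let (14) be feasible for $h=1$. Then, for all $h\in\mathbb N_{[1,\overline h]}$, we have $\|A_{\rm tr}^h\|\le\overline\sigma_h$ and*

$$
[\Theta\ \ I]\,P\,[\Theta\ \ I]^\top\succeq0\qquad\text{for all }\Theta\in\Sigma_h,\ P\in\boldsymbol P_h. \tag{15}
$$

*Proof.* Suppose $\|A_{\rm tr}^i\|\le\overline\sigma_i$ for $1\le i<h$. Then the columns $\delta_t$ of any $D\in\mathcal D_h$ have norm at most $\overline d_h$, by Assumption 6 and (13). Therefore

$$
[D\ \ I]P_d[D\ \ I]^\top=\sum_t\lambda_t\big(\overline d_h^{\,2}I-\delta_t\delta_t^\top\big)\succeq0,
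$$

and (15) follows from $[\Theta\ \ I]W_h=B_{d,h}[D\ \ I]$.

If $(s,P)$ satisfies (14), multiply that inequality by $[\Theta_h^{\rm tr}\ \ I]$ on the left and by its transpose on the right. With (15), this gives $sI-A_{\rm tr}^h(A_{\rm tr}^h)^\top\succeq0$, so $\|A_{\rm tr}^h\|\le\sqrt s$. For $h\ge2$ we also have $\|A_{\rm tr}^h\|\le\overline\sigma_1\overline\sigma_{h-1}$. Thus $\|A_{\rm tr}^h\|\le\overline\sigma_h$. ∎

### C. Data-driven stability criterion

**Theorem 9** ([1, Theorem 21]). *Let Assumption 6 hold, let (14) be feasible for $h=1$, and let the sets $\boldsymbol P_h$ be produced by Algorithm 1. Suppose that $n\times n$ matrices $\mathcal S_h\succ0$, $\mathcal G_h$ and multipliers $P_{hj}\in\boldsymbol P_h$ satisfy*

$$
\begin{bmatrix}\mathcal G_h+\mathcal G_h^\top-\mathcal S_h&\star&\star\\ \mathcal K_h\mathcal G_h&0&\star\\0&0&\mathcal S_j\end{bmatrix}
-\begin{bmatrix}0_{n\times n}&0\\0&P_{hj}\end{bmatrix}\succ0 \tag{16}
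$$

*for all $h,j\in\mathbb N_{[1,\overline h]}$. Then, for every choice of $\Theta_h\in\Sigma_h$, $h\in\mathbb N_{[1,\overline h]}$, the system*

$$
x(t_{k+1})=\Theta_{h_k}\mathcal K_{h_k}x(t_k)
$$

*is exponentially stable. So is (1) with $A=A_{\rm tr}$ and $B=B_{\rm tr}$.*

*Proof.* Put $\Psi_h:=\Theta_h\mathcal K_h$. Multiply (16) on the left by $[-\Psi_h\ \ \Theta_h\ \ I]$, which has full row rank, and on the right by its transpose. The off-diagonal blocks contribute $-\Psi_h(\mathcal G_h+\mathcal G_h^\top)\Psi_h^\top$, so $\mathcal G_h$ cancels. What remains is

$$
\mathcal S_j-\Psi_h\mathcal S_h\Psi_h^\top\ \succ\ [\Theta_h\ \ I]\,P_{hj}\,[\Theta_h\ \ I]^\top\ \succeq\ 0,
$$

where the last step is (15). Lemma 1 gives the first claim, and the choice $\Theta_h=\Theta_h^{\rm tr}$ gives the second. ∎

The further hypothesis $\mathcal G_h+\mathcal G_h^\top-\mathcal S_h\succ0$ of [1] is already contained in (16).

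## V. Comparison with the Original Proofs

The table lists the steps of the proofs in [1] and what takes their place here.

| Step in [1] | Present proof |
|---|---|
| Exact parametrization of $\Sigma_{AB}$ from [6] | The identity $[\Theta\ \ I]W=B_d[D\ \ I]$ |
| Full-block S-procedure | Evaluation of (6) at one vector |
| Gain of the delay operator, by lifting and eigenvalue estimates | Cauchy–Schwarz in (10) |
| Rearrangement of the LMI and dualization lemma | Not needed for Theorem 3 |
| Hard IQC and [7, Corollary 11], adapted to discrete time | One telescoping sum and Lemma 1 |
| Two Schur complements, S-procedure and [8, Theorem 2] | One congruence and Lemma 1 |

The proof of Theorem 3 takes a different route from [1], since it never forms the feedback interconnection. Proposition 5 and Section IV follow the logic of [1], with each cited theorem replaced by a short computation.

The direct proof also relates the two approaches. By (7), feasibility of (6) makes $x^\top\mathcal S^{-1}x$ a Lyapunov function at the sampling instants for every system in $\Sigma_{AB}$. Hence the *model-based* switched test (3) succeeds whenever the input/output test does, even with a single matrix $\mathcal S$. This does not imply feasibility of the data-driven test (16), which also bears the conservatism of Algorithm 1.

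## VI. Summary and Outlook

Both data-driven stability criteria of [1] reduce, under their original hypotheses, to the contraction property (3). The input/output LMI yields it by summation along the transposed hold dynamics, and the switched LMI yields it by a congruence. The controller design conditions of [1] are reformulations of special cases of (6) and (16), so they inherit these proofs.

The argument of Section III uses the sequence $(b_j)$ only through $b_0=0$ and inequality (10). Other quadratic summation inequalities for such sequences may therefore lead to further data-driven LMIs with equally short proofs.
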